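\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Sph}{\mathbb{S}^2}

\begin{document}
\title{On the Number of Validator Locations That a Protocol\\ Can Sustain Against Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many validators a blockchain protocol can keep away from a common hub when message timing is its only evidence of location.
The protocol may use any messages and any reward rule.
Each validator picks one site for her machine, a machine away from the hub has a fixed positive cost, users reveal where they are and do not react to validators, and coalitions of up to $k$ validators may share keys and machines.
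We show that every equilibrium of every protocol is fully co-located on a line or tree once $k\ge 2$, and on a network of treewidth $w$ once $k\ge 2w+2$.
Our main result concerns the unit sphere, with latencies within a small $\delta$ of great-circle distance.
In the worst case over such networks, the best protocol sustains $\Theta(\delta^{-2}k^{-3})$ locations for $2\le k\le c\delta^{-1/2}$ and none besides the hub for $k\ge C\delta^{-1/2}$, where $c$ and $C$ are absolute constants.
Against coalitions of a small constant fraction of the validators, the worst-case answer is therefore $\Theta(\delta^{-1/2})$, even though timing can tell $\Theta(\delta^{-2})$ places apart.
The matching protocol needs no trusted landmarks and pays each validator twice the cost of her machine.
\end{abstract}

\section{Introduction}

Validators that sit in one place share its power grid, its cables, and its courts.
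A blockchain that wants to survive regional failures must therefore give its validators a reason to stay apart.
The reason can be implicit in how they compete for fees, or it can be an explicit payment for location.

Babel, Milionis, and Xue \cite{BMX26} examined a prominent implicit candidate, multiple concurrent proposers (MCP).
They observed that a proposer gains little from hearing a user early if she must then forward the transaction to a distant quorum, and they proved that on a line all proposers co-locate in every pure equilibrium.
They read this as evidence that no MCP protocol whose proposers also attest will disperse its validators on its own, and they suggested paying for location instead, perhaps by paying attesters.

Their analysis, like other recent work \cite{MPRS26,OWC26,RMBK26,YOWZ25}, fixes a protocol or a family of protocols.
But the obstacle they found is the triangle inequality, which every protocol faces.
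Explicit payments face it too, because a permissionless system without trusted observers has to infer location from the times at which messages arrive.
This raises two questions.

\begin{question}
Can any protocol, with any reward rule, avoid co-location on the line?
\end{question}
\begin{question}
On the globe, how many distinct locations can the best protocol sustain?
\end{question}

We answer both for validators who can collude.
Collusion is hard to exclude, since one operator may run many validators and separate operators may hire the same host.
A group that shares its keys does not need to be where it claims to be.
It only needs machines on the routes between its claimed locations and everyone else.
From there it can reproduce every message and every arrival time.
The number of machines this takes depends on the boundary of the region being imitated, and does not grow with the number of validators inside.

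\begin{theorem}[Informal]
Suppose timing is the only evidence of location, users are passive and reveal their locations, each machine away from a hub has the same positive cost, and up to $k\ge2$ validators may collude.
On a line or a tree, every equilibrium of every protocol is co-located.
On a sphere whose latencies are within $\delta$ of distance, the best protocol sustains $\Theta(\delta^{-2}k^{-3})$ locations in the worst such network, until $k$ reaches order $\delta^{-1/2}$.
Beyond that order, only co-location remains.
\end{theorem}

\subsection{Model}

Each validator picks a site and runs a program there.
Messages travel with known latencies, which are the same for users and validators.
At the end, each validator submits a report, and the protocol pays rewards as an arbitrary function of the reports and of the users' transactions.
One site, the \emph{hub}, hosts machines for free.
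A machine anywhere else costs one unit, which may be arbitrarily small compared with the rewards.

A coalition may replace its members' machines by any set of machines, each of which holds all of its keys and hears all messages addressed to its members.
Computation and bandwidth are free.
A profile is a \emph{$k$-equilibrium} if no coalition of at most $k$ validators can raise its total payoff.
As in the co-location theorem of \cite{BMX26}, each validator occupies one deterministically chosen site in equilibrium.

\subsection{Results}

We first remove the protocol from the problem.
A \emph{shadow} of a coalition is a set of sites through which information reaches each outsider no later than it would through the coalition's own sites.
If some coalition has a shadow that costs less than its own machines, then no protocol sustains the configuration.
If no coalition has one, then some protocol does, provided that users occupy finitely many sites and send traffic of the designer's choosing (Theorem~\ref{thm:char}).

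This answers the first question.
When the hub is at least as well connected as any other site, leaving a co-located set of peers never helps, whatever the protocol (Theorem~\ref{thm:hub}).
Co-location is the only possible outcome on a tree when $k\ge2$, and on a network of treewidth $w$ when $k\ge 2w+2$ (Theorem~\ref{thm:tw}).

Our main result answers the second question up to constant factors, in the worst case over networks (Theorem~\ref{thm:sphere}).
We construct a network within $\delta$ of the sphere on which no protocol sustains more than $O(\delta^{-2}k^{-3})$ locations, even if it is tailored to that network and has an unlimited budget.
We also construct a single protocol that sustains $\Omega(\delta^{-2}k^{-3})$ well-separated locations on every network within $\delta$ of the sphere, as long as $k\le c\delta^{-1/2}$.

\subsection{Practical Takeaways}

Within our model, larger location rewards cannot overcome these limits, because the deviations that we construct leave every payment unchanged.
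In particular, paying attesters to spread along a line fails if their locations are inferred from timing and two of them can share a machine.

On the globe, dispersion is sustainable at modest cost, but it is sensitive to collusion.
The number of locations falls with the cube of the coalition size.
Against a constant fraction of the validators, it grows only with the square root of the timing precision.
These are scaling laws.
Our constants are too large to predict a number for the Earth, and a particular network may permit more than the worst one does.

A design that exceeds the bounds on the networks in question must leave the model.
The two remedies of \cite{BMX26} that weaken the role of the quorum do so.
Users who want preconfirmations respond to where a validator really is, and links reserved for validators give users and validators different latencies.
Trusted landmarks and keys that cannot be copied also lie outside the model.

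\subsection{Related Work}

\subsubsection{Geographic Decentralization}

The closest work is \cite{BMX26}.
Its co-location theorem treats one reward rule on the line and needs neither costs nor coalitions.
Ours needs a positive cost and deviations by pairs, and it covers all reward rules, so neither statement implies the other.
Theorem~\ref{thm:hub} extends their observation that co-location is an equilibrium of their game in any metric space.

Yang et al.\ \cite{YOWZ25} study validator migration under Ethereum's block-building designs, and \"Oz et al.\ \cite{OWC26} bound the price of anarchy of a coverage game among builders.
Moallemi et al.\ \cite{MPRS26} show that proposers who bid on geographically dispersed information separate, and that a single fixed auctioneer makes co-location an equilibrium again.
Their model has public locations and no collusion.
Roeschlin et al.\ \cite{RMBK26} design mechanisms that reward nodes for declaring and diversifying their locations.
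We are not aware of an earlier bound on the number of locations that holds across all reward rules.

\subsubsection{Location Verification}

Our simulation argument builds on the attack of Chandran, Goyal, Moriarty, and Ostrovsky \cite{CGMO09}, who fake one position by placing an adversary on the way to each verifier.
That attack uses more machines than honest behavior does.
Our concern is when many positions can be faked with \emph{fewer} machines, since this is what makes faking profitable.

The tests in our protocols combine the verification triangles of \v{C}apkun and Hubaux \cite{CH06} with challenges timed to arrive together, as in \cite{CGMO09,CHH09}.
VerLoc \cite{KD22} and BFT-PoLoc \cite{SSR24} verify locations from Internet delays.
Milionis et al.\ \cite{MEB25} study when a location can be elicited truthfully from self-interested observers.
Bazzi and Konjevod \cite{BK05} use latency to certify that identities are distinct, as a defense against Sybil attacks \cite{Dou02}.
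Our solution concept is a transferable-utility form of $k$-resilience \cite{ADGH06}, and our hard network borrows the idea of hierarchical portals from Arora \cite{Aro98}.

\section{Model}

A \emph{network} is a set $X$ of sites with a symmetric latency function $\ell$ that satisfies the triangle inequality and is bounded below by some $\eta>0$.
In particular, a message between two machines at the same site takes positive time.
Our main examples have the form
\begin{equation}\label{eq:access}
    \ell(x,y)=d(x,y)+a(x)+a(y),
\end{equation}
where $d$ is a metric and $a(x)$ is the \emph{access delay} of site $x$.
The network has a hub $h\in X$ and a set $U\subseteq X$ of user sites, which may be empty or all of $X$.

There are $n$ validators.
A \emph{configuration} is a vector $v\in X^n$ of their sites.
Validator $i$ is \emph{remote} if $v_i\ne h$.

\subsection{Machines and Messages}

Nature draws a state $\omega$, which consists of a private seed for each validator and of the users' \emph{traffic}.
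Seeds hold keys and random coins.
Traffic is a collection of messages to validators, each sent from a site in $U$ at some time.
A user's message shows its site of origin.
Users are passive: traffic does not depend on what the validators do.

A \emph{deployment} of a nonempty coalition $S\subseteq[n]$ is a nonempty finite list of machines, each with a site and a program.
A message sent from $z$ at time $s\ge0$ to a member of $S$ reaches every machine of the deployment, arriving at site $x$ at time $s+\ell(z,x)$.
A machine's \emph{view} at time $t$ lists the sender, recipient, content, and arrival time of each message that it has received by then.
Its program maps the time, the view, and the seeds of $S$ to the messages that it sends.
It may send in the name of any member of $S$, and each message has one recipient.
Programs may depend on the network and on the configuration under consideration.

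We assume that all maps are measurable and that only finitely many messages are sent in any bounded interval.
Since $\ell\ge\eta$, executions are well defined by induction on time.
After the execution, the coalition submits a \emph{report} for each member, computed from its seeds and the complete views of its machines.
The \emph{cost} of a deployment is its number of machines away from the hub.

\subsection{Protocols}

A \emph{protocol} consists of a distribution of $\omega$ and a bounded \emph{reward rule}, which maps $\omega$ and the $n$ reports to a reward for each validator.
A report may contain a validator's entire view, so this covers any payment computed from a ledger or from latency measurements.
Letting the designer choose the traffic, and letting the rule see $\omega$, only strengthens our negative results.
Our protocol for the sphere uses neither power.

For example, take $X=U=[0,1]$ with a constant access delay.
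Users send each transaction to all validators, and each validator forwards it to all validators and reports what she received.
The rule splits each fee among the validators whose copies reach a quorum in time for the earliest block.
If validators behave in this way, then their expected rewards are the retail market shares of \cite{BMX26}.
Separate proposers and attesters are covered as well, as long as both choose their locations.

\subsection{Equilibrium}

A \emph{profile} assigns to each validator $i$ a deployment of $\{i\}$ with a single machine, located at $v_i$.
The machines of the members of a coalition $S$ together form a deployment of $S$ in the obvious way.
The payoff of $S$ is the expected sum of its members' rewards minus the cost of its deployment.

A profile is a \emph{$k$-equilibrium} if no coalition of at most $k$ validators can strictly increase its payoff by changing its deployment while the others keep theirs.
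We call the validators outside the coalition \emph{outsiders}.
A $k$-equilibrium is also a $k'$-equilibrium for every $k'\le k$.

\section{Results}

This section states the results and explains the ideas behind them.
The proofs are in the appendices.

\subsection{Shadows Determine Which Configurations Can Be Sustained}

\begin{definition}
Fix a configuration $v$ and a coalition $S$, and let $Z=U\cup\{v_j:j\notin S\}$.
A site $y$ \emph{screens} a site $x$ from an outsider $j$ if
\begin{equation}\label{eq:screen}
    \ell(z,y)+\ell(y,v_j)\le \ell(z,x)+\ell(x,v_j)\qquad\text{for all } z\in Z.
\end{equation}
A nonempty finite set $Y$ is a \emph{shadow} of a set $A$ of sites if, for each $x\in A$ and each outsider $j$, some $y\in Y$ screens $x$ from $j$.
A \emph{cheap shadow of $S$} is a shadow $Y$ of $\{v_i:i\in S\}$ such that $|Y\setminus\{h\}|$ is less than the number of remote members of $S$.
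\end{definition}

Every site screens itself.
When \eqref{eq:screen} holds, a machine at $y$ learns whatever a machine at $x$ would have known in time to deliver that machine's messages to $j$.
Different outsiders may be served by different machines.
These stay consistent without communicating, because they replay the same programs on the same inputs.

\begin{theorem}\label{thm:char}
Let $v$ be a configuration in any network.
\begin{enumerate}
    \item If some coalition of at most $k$ validators has a cheap shadow, then no protocol has a $k$-equilibrium with configuration $v$.
    \item If $U$ is finite and no such coalition has a cheap shadow, then some protocol has a $k$-equilibrium with configuration $v$.
\end{enumerate}
\end{theorem}

The deviation in the first part changes no outsider's view, no report, and no reward.
Appendix~\ref{app:shadows} contains the proof.

\subsection{Co-location}

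\begin{theorem}\label{thm:hub}
Suppose that $\ell$ has the form \eqref{eq:access} and that $a$ is minimized at $h$.
The following hold for every protocol.
\begin{enumerate}
    \item Every $k$-equilibrium of the game in which machines are confined to the hub is a $k$-equilibrium of the unrestricted game.
    \item A $k$-equilibrium has either no remote validators or more than $k$ of them.
\end{enumerate}
\end{theorem}

A \emph{graph network} is given by a finite connected simple graph with positive edge lengths.
Its sites are the vertices and the points on the edges, and $\ell=d+\eta$, where $d$ is the shortest-path distance.
The line of \cite{BMX26} corresponds to a single edge.

\begin{theorem}\label{thm:tw}
Consider a graph network, with users anywhere.
If the graph is a tree and $k\ge2$, or if it has treewidth $w$ and $k\ge 2w+2$, then all validators are at the hub in every $k$-equilibrium of every protocol.
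\end{theorem}

In a graph network, any point on a shortest path from $x$ to $v_j$ screens $x$ from $j$.
A small vertex cut therefore shadows everything behind it.
Appendix~\ref{app:colocation} proves both theorems.
It also shows that pairs are needed on the line and that the linear dependence on $w$ cannot be improved.

\subsection{The Sphere}

Let $X=\Sph$ be the unit sphere with great-circle distance $d$, and fix any hub.
A network on $\Sph$ is \emph{$\delta$-accurate} if
\[
    d(x,y)\le\ell(x,y)\le d(x,y)+\delta\qquad\text{for all }x,y.
\]
Thus $\delta$ bounds the delay that distance does not explain, in units of the time needed to travel one radius.

\begin{theorem}\label{thm:sphere}
There are absolute constants $c,C>0$ such that the following hold for all $\delta\in(0,c]$.
\begin{enumerate}
    \item For every $k\ge2$, there is a $\delta$-accurate network on which every $k$-equilibrium of every protocol has at most $C\delta^{-2}k^{-3}$ remote validators, and has none if $k\ge C\delta^{-1/2}$.
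    This holds for every $n$ and with users anywhere.
    \item For every $1\le k\le c\delta^{-1/2}$, there are a protocol and a profile of $n=\Theta(\delta^{-2}k^{-3})$ remote validators, pairwise at least $c/\sqrt n$ apart, that is a $k$-equilibrium on every $\delta$-accurate network.
    The protocol ignores users and pays each validator $0$ or $2$.
    A validator who follows the profile is paid $2$ even if $k$ others behave arbitrarily.
\end{enumerate}
\end{theorem}

The exponents come from the fact that detours are of second order.
Surround a region of radius $r$ with a ring of $q$ machines.
A route out of the region passes within about $r/q$ of one of them, and bending the route through that machine adds only about $r/q^2$.
If the ring's sites are better connected by about $\delta$, then $q$ machines can imitate a region of radius about $\delta q^2$, however many validators it holds.
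Take $q$ to be a small multiple of $k$.
Each such region can then hold $O(k)$ validators, and $O((\delta k^2)^{-2})$ regions cover the sphere.

Each direction has a further obstacle.
For the upper bound, one network must defeat all configurations, including those that crowd into tiny regions or occupy the best-connected sites.
Appendix~\ref{app:upper} builds rings at every scale, with larger rings slightly better connected than smaller ones.
For the lower bound, validators must be packed so densely that each region holds order $k$ of them, and they must be checked only by one another.
Appendix~\ref{app:lower} gives each validator order $k$ thin tests and shows that a machine away from its post can pass few tests \emph{in total}, summed over the whole coalition.

\begin{corollary}
There is an absolute constant $\beta_0>0$ with the following property.
Fix $\beta\in(0,\beta_0]$ and allow coalitions of up to $\beta n$ validators, where the designer may choose $n$.
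As $\delta\to0$, the largest number of remote validators that can be sustained on the worst $\delta$-accurate network is $\Theta(\delta^{-1/2})$.
\end{corollary}

\begin{proof}
Take the network of part 1 for $k=\lceil C\delta^{-1/2}\rceil$.
If $\beta n\ge k$, then no validator is remote, and otherwise $n<k/\beta$.
Conversely, part 2 with $k=\lfloor c\delta^{-1/2}\rfloor$ gives $n=\Theta(\delta^{-1/2})$, so $k\ge\beta_0 n$ for an absolute constant $\beta_0$.
\end{proof}

\section*{AI Usage}

The results, proofs, and text of this paper were produced by an AI system.
The proofs have not been machine-checked.

\appendix

\section{Shadows}\label{app:shadows}

This section proves Theorem~\ref{thm:char}.
Both directions rest on the fact that relaying cannot beat the direct latency.

\subsection{Some Lemmas on Information Flow}

Let $E$ be a collection of messages, each with a site of origin and a sending time.
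Write $E[x,t]$ for those messages whose origin $z$ and sending time $s$ satisfy $s+\ell(z,x)\le t$.

\begin{lemma}\label{lem:cone}
Fix finitely many machines with their programs and seeds.
Suppose that they receive one another's messages and a collection $E$ of further messages.
The view at time $t$ of a machine at $x$ depends on $E$ only through $E[x,t]$.
\end{lemma}

\begin{proof}
We induct on $\lfloor t/\eta\rfloor$.
Nothing arrives before time $\eta$.
In general, the view consists of messages in $E[x,t]$ and of messages sent by machines at sites $x'$ at times $t'\le t-\ell(x',x)\le t-\eta$.
By induction, the latter are determined by $E[x',t']$.
By the triangle inequality, $E[x',t']\subseteq E[x,t]$.
\end{proof}

The next lemma is the source of all of our negative results.

\begin{lemma}\label{lem:sim}
Fix a coalition $S$, a program at $v_j$ for each outsider $j$, and a deployment of $S$ with set of sites $A$.
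If $Y$ is a shadow of $A$, then there is a deployment of $S$ with one machine at each site of $Y$ that, for every $\omega$, gives each outsider the same view and produces the same reports.
In particular, it produces the same rewards.
\end{lemma}

\begin{proof}
Let $E$ denote the messages that users and outsiders send to members of $S$.
Every machine of $S$ eventually receives all of them.
On receiving one, it knows the origin, which is either shown in the message or is the sender's site.
It can then compute the sending time.

For each original machine, at $x$ say, and each outsider $j$, choose $y\in Y$ that screens $x$ from $j$.
Put $\tau=\ell(x,v_j)-\ell(y,v_j)$.
Taking $z=v_j$ in \eqref{eq:screen} shows that $\tau\ge0$.
A message in $E[x,t]$ with origin $z$ and sending time $s$ reaches $y$ at time
\[
    s+\ell(z,y)\le t-\ell(z,x)+\ell(z,y)\le t+\tau,
\]
again by \eqref{eq:screen}.
So at time $t+\tau$, the new machine at $y$ knows $E[x,t]$.
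It privately runs the entire original deployment on $E[x,t]$ up to time $t$.
It then sends to $j$ whatever the original machine at $x$ sends to $j$ at time $t$ in this run.
By Lemma~\ref{lem:cone}, these are the messages that the original machine would send given all of $E$.
They arrive at time $t+\tau+\ell(y,v_j)=t+\ell(x,v_j)$, as they would have originally.
The new machines send nothing else.

We now compare the two executions for a fixed $\omega$.
Suppose that the outsiders' views agree up to time $T-\eta$, which is vacuous for $T<\eta$.
Then everything that outsiders and users send up to that time agrees.
A message from $S$ that reaches $j$ by time $T$ is determined in both executions by the same function of some $E[x,t]$ with $t\le T-\eta$.
Hence the views agree up to time $T$, and by induction they always agree.
The outsiders therefore submit the same reports.
Finally, the coalition reconstructs the complete views of its original machines from $E$ and submits its original reports.
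\end{proof}

Our protocols use the following device.
A \emph{nonce} is a uniformly random $b$-bit string, independent of the rest of $\omega$, that a user or validator sends in one message at a fixed time and otherwise uses only in her report.
A \emph{response} is a message marked as such, which lists one value for each of a specified set of nonces.
A validator \emph{accepts} a response from $i$ if it is the only response from $i$ to reach her by a specified deadline.

\begin{lemma}\label{lem:guess}
Let a deployment of $S$ have set of sites $Y$, let $i\in S$, and let $j$ be an outsider with deadline $D$.
Suppose that for each $y\in Y$, one of the nonces to be listed is sent by a user or an outsider from a site $z$ at a time $s$ with
\[
    s+\ell(z,y)+\ell(y,v_j)>D.
\]
Then $j$ accepts a response from $i$ that lists all of these nonces correctly with probability at most $|Y|2^{-b}$.
\end{lemma}

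\begin{proof}
Apply Lemma~\ref{lem:cone} to all machines, with the traffic and the nonces of the outsiders as $E$.
For each $y\in Y$, the messages sent from $y$ up to time $D-\ell(y,v_j)$ are independent of the nonce associated with $y$.
So the probability that they include exactly one response from $i$ to $j$, and that it lists this nonce correctly, is at most $2^{-b}$.
Take a union bound over $Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:sim}, since a cheap shadow preserves the coalition's rewards and lowers its cost.

For part 2, choose $b$ with $k2^{-b}\le1/2$, and choose a time $t_0$ larger than every latency among the user sites and validator sites.
For each validator $i$, every user site and every other validator sends her a fresh nonce, timed to reach $v_i$ at $t_0$.
At time $t_0$, she sends a response listing all of them to every other validator $j$, whose deadline is $t_0+\ell(v_i,v_j)$.
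Validators report the nonces that they sent and the responses that they accepted.
The rule pays $i$ the amount $2k$ if every other validator reports a correct response from her, and pays $0$ otherwise.

In this profile, every validator receives the maximum reward.
A profitable deviation by a coalition $S$ with $|S|\le k$ must therefore lower its cost.
Its set of sites $Y$ then has at most $k$ elements, including the hub, and by assumption $Y$ is not a shadow of $\{v_i:i\in S\}$.
So there are $i\in S$ and $j\notin S$ such that for each $y\in Y$, some $z\in Z$ satisfies
\[
    \bigl(t_0-\ell(z,v_i)\bigr)+\ell(z,y)+\ell(y,v_j)>t_0+\ell(v_i,v_j).
\]
By Lemma~\ref{lem:guess}, validator $i$ is paid with probability at most $1/2$.
The coalition loses at least $k$ in expected rewards and saves at most $k$.
\end{proof}

\section{Co-location}\label{app:colocation}

\subsection{Proof of Theorem~\ref{thm:hub}}

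\begin{lemma}\label{lem:hub}
If $\ell$ has the form \eqref{eq:access} and $a$ is minimized at $h$, then $h$ screens every site from every outsider located at $h$.
\end{lemma}

\begin{proof}
For all sites $x$ and $z$,
\begin{align*}
    \ell(z,h)+\ell(h,h)&=d(z,h)+a(z)+3a(h)\\
    &\le d(z,x)+d(x,h)+a(z)+2a(x)+a(h)=\ell(z,x)+\ell(x,h).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hub}]
If all outsiders are at the hub, then $\{h\}$ is a shadow of every set of sites.
By Lemma~\ref{lem:sim}, any deviation from a profile located at the hub can be replaced by a deviation at the hub with the same rewards and no cost.
This proves part 1.
If there are between $1$ and $k$ remote validators, then $\{h\}$ is a cheap shadow of the coalition that they form.
Theorem~\ref{thm:char} now gives part 2.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tw}}

We use two standard facts about treewidth \cite{RS86}.
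Subdividing an edge of a simple graph does not increase it.
Moreover, if two vertices lie in bags belonging to different components of the decomposition tree with a node $t$ removed, then every path between them meets the bag of $t$.

\begin{proof}
If $y$ lies on a shortest path from $x$ to $v_j$, then $y$ screens $x$ from $j$, because
\[
    d(z,y)+d(y,v_j)\le d(z,x)+d(x,y)+d(y,v_j)=d(z,x)+d(x,v_j).
\]
Suppose that a $k$-equilibrium has a remote validator.
By Theorem~\ref{thm:hub}, it has more than $k$ of them.
Subdivide edges so that $h$ and all validator sites are vertices.
In each case, we find a cheap shadow, contradicting Theorem~\ref{thm:char}.

If the graph is a tree, root it at $h$.
Let $y$ be a deepest vertex whose subtree holds at least two remote validators, and let $S$ consist of two of them.
Each member of $S$ either sits at $y$ or is the only validator in the subtree of some child of $y$.
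Her path to any outsider thus passes through $y$, so $\{y\}$ is a cheap shadow of $S$.

In general, take a rooted tree decomposition whose bags have size at most $w+1$.
Assign each remote validator to one node whose bag contains her site.
Let $t$ be a deepest node whose subtree is assigned at least $w+2$ validators.
Split these validators into groups, with one group for the subtree of each child of $t$ and a singleton for each validator assigned to $t$.
Every group has at most $w+1$ members.
Adding groups one at a time yields a coalition $S$ with $w+2\le|S|\le2w+2$.
Every path from a member of $S$ to a remote outsider meets the bag of $t$: either one of the two is assigned to $t$, or they are assigned to different components of the tree with $t$ removed.
By Lemma~\ref{lem:hub}, this bag together with $h$ is a shadow.
It has at most $w+1<|S|$ sites other than $h$.
\end{proof}

\subsection{Necessity of the Coalition Sizes}

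Both examples use part 2 of Theorem~\ref{thm:char}.
On the line with $U=\varnothing$, suppose that every occupied remote site holds at least two validators.
Then $h$ does not screen a remote validator from a peer at her own site.
No single validator has a cheap shadow, so the configuration can be sustained for $k=1$.

Next, take the complete graph on $w+1$ vertices with unit lengths, which has treewidth $w$.
Let $U$ be the vertex set, let one vertex be the hub, and put one validator at each other vertex.
Let $|S|\le w/2$.
Taking $z=v_i$ in \eqref{eq:screen} shows that a site screening $v_i$ from $j$ lies on the edge between them.
A shadow that omits $v_i$ for some $i\in S$ therefore needs a separate site other than $h$ for each of the $w-|S|\ge|S|$ outsiders.
So no shadow is cheap, and the configuration can be sustained for all $k\le w/2$.

\section{The Sphere: Upper Bound}\label{app:upper}

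This section proves part 1 of Theorem~\ref{thm:sphere}.
We write $B(p,r)$ for the closed cap of radius $r$ about $p$.
A set is \emph{$r$-separated} if its points are pairwise at least $r$ apart.
We use the standard packing and covering estimates that follow from the fact that a cap of radius $r\le\pi$ has area $\Theta(r^2)$.

\subsection{Proof Overview}

We place rings of \emph{portals} at every scale below $\rho\approx\delta k^2$, so that each small cap is surrounded by $O(k)$ portals of its own scale.
Portals of larger scale get shorter access delays.
The advantage needed at scale $r$ is about $r/k^2$, and these advantages sum to $O(\delta)$ over all scales.
Given a configuration with too many remote validators, we find the smallest scale at which some cap is crowded.
Minimality keeps the validators near that cap few enough to form a coalition, and the portals give them a cheap shadow.

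\subsection{Detours and Portals}

\begin{lemma}\label{lem:detour}
Let $\xi$ lie on a shortest path from $x$ to $x'$ in $\Sph$, at distance at least $r>0$ from both ends.
Then for every $y$,
\[
    d(x,y)+d(y,x')\le d(x,x')+d(\xi,y)^2/r.
\]
\end{lemma}

\begin{proof}
The exponential map at $\xi$ is $1$-Lipschitz from the Euclidean tangent plane to the sphere.
Write $x$, $x'$, and $y$ as the images of $se$, $-s'e$, and $u$, where $e$ is a unit vector, $s,s'\ge r$, $s+s'=d(x,x')$, and $|u|=d(\xi,y)$.
Then
\[
    d(x,y)\le|se-u|\le\frac{s^2+|se-u|^2}{2s}=s-\langle e,u\rangle+\frac{|u|^2}{2s}.
\]
Likewise, $d(y,x')\le s'+\langle e,u\rangle+|u|^2/(2s')$.
Add the two inequalities.
\end{proof}

Given $\rho>0$, call $\rho,\rho/2,\rho/4,\dots$ the \emph{scales}.

\begin{lemma}\label{lem:portals}
There is an absolute integer $C_1$ such that for every integer $q\ge1$ and every $\rho\in(0,1/16]$, there are finite sets $\{h\}\subseteq P_\rho\subseteq P_{\rho/2}\subseteq\cdots$ with the following properties for each scale $r$ and each $p\in\Sph$.
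\begin{enumerate}
    \item $|P_r\cap B(p,5r)|\le C_1q$.
    \item For all $x\in B(p,r)$ and $x'\notin B(p,5r)$, some $y\in P_r\cap B(p,5r)$ satisfies
    \[
        d(x,y)+d(y,x')\le d(x,x')+r/q^2.
    \]
\end{enumerate}
\end{lemma}

\begin{proof}
For each scale $r$, let $Q_r$ be a maximal $r$-separated set, and let $\Gamma_r$ be the union of the circles of radius $3r$ about its points.
Start from $P_{2\rho}=\{h\}$.
Obtain $P_r$ from $P_{2r}$ by adding points of $\Gamma_r$ one at a time, each at distance at least $r/q$ from all earlier points, until no more can be added.
Then $P_r$ is $(r/q)$-separated, and every point of $\Gamma_r$ is within $r/q$ of it.

For the first property, consider the points added at a scale $r'\ge r$.
A circle of $\Gamma_{r'}$ that meets $B(p,5r)$ has its center within $8r'$ of $p$, so there are $O(1)$ such circles.
Each meets the cap in an arc of length $O(r)$.
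Scale $r'$ therefore contributes $O(1+qr/r')$ points to the cap.
The sum over the scales $r\le r'\le10qr$ is $O(q)$.
The hub and the points added at scales above $10qr$ are pairwise more than $10r$ apart, so at most one of them lies in the cap.

For the second property, choose $o\in Q_r$ with $d(p,o)<r$.
Then $d(o,x)<2r$ and $d(o,x')>4r$.
A shortest path from $x$ to $x'$ thus meets the circle of radius $3r$ about $o$ at a point $\xi$ that is at least $r$ from both ends.
Choose $y\in P_r$ within $r/q$ of $\xi$.
Then $d(p,y)\le r+3r+r/q\le5r$, and Lemma~\ref{lem:detour} gives the inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sphere}, Part 1}

\begin{proof}
Let $C_2\ge2$ be an absolute integer such that every cap of radius $5r$ is covered by $C_2$ caps of radius $r/2$.
Put $k_0=C_1C_2$ and $k_1=\lfloor\delta^{-1/2}\rfloor$, and take $c$ small enough that $k_1\ge k_0$.

\emph{Case 1: $k_0\le k\le k_1$.}
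Set
\[
    q=\lfloor k/k_0\rfloor,\qquad \rho=\delta q^2/4\le1/16,\qquad K=C_1q,
\]
and take the sets $P_r$ of Lemma~\ref{lem:portals}.
Let $\operatorname{rank}(x)$ be the largest scale $r$ with $x\in P_r$, or $0$ if there is none.
Define $\ell$ by \eqref{eq:access} with
\[
    a(x)=\frac{\delta}{2}-\frac{\operatorname{rank}(x)}{q^2}\in\Bigl[\frac{\delta}{4},\frac{\delta}{2}\Bigr].
\]
This network is $\delta$-accurate, and $a$ is minimized at $h$.
If $y\in P_r$ and $x\notin P_r$, then $\operatorname{rank}(y)\ge r$ and $\operatorname{rank}(x)\le r/2$, so
\begin{equation}\label{eq:gap}
    2\bigl(a(x)-a(y)\bigr)\ge r/q^2.
\end{equation}

Consider a $k$-equilibrium with configuration $v$.
No two remote validators share a site, since that site would be a cheap shadow of the pair.
Let $f(r)$ be the largest number of remote validators in a cap of radius $r$.
Then $f(r)\le1\le K$ for all sufficiently small $r$.

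We claim that $f(\rho)\le K$.
If not, let $r$ be the smallest scale with $f(r)>K$, and let $B(p,r)$ hold more than $K$ remote validators.
Let $S$ consist of all remote validators in $B(p,5r)$.
Since $f(r/2)\le K$, we have $|S|\le C_2K=k_0q\le k$.
Define
\[
    Y=\{h\}\cup\bigl(P_r\cap B(p,5r)\bigr)\cup\{v_i: i\in S,\ v_i\notin B(p,r)\}.
\]
Then $|Y\setminus\{h\}|\le K+|S|-(K+1)<|S|$.

To see that $Y$ is a shadow, let $x=v_i$ for some $i\in S$, and let $j$ be an outsider.
If $x\in Y$, then $x$ screens itself.
If $v_j=h$, then Lemma~\ref{lem:hub} applies.
Otherwise, $x\in B(p,r)\setminus P_r$ and $v_j\notin B(p,5r)$.
Let $y\in Y$ be the portal that Lemma~\ref{lem:portals} provides for $x$ and $v_j$.
For every $z\in\Sph$, we have $d(z,y)-d(z,x)\le d(x,y)$, so by \eqref{eq:gap},
\begin{align*}
    \ell(z,y)+\ell(y,v_j)&-\ell(z,x)-\ell(x,v_j)\\
    &\le d(x,y)+d(y,v_j)-d(x,v_j)-2\bigl(a(x)-a(y)\bigr)\le0.
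\end{align*}
Thus $Y$ is a cheap shadow of $S$, contradicting Theorem~\ref{thm:char}.
This proves the claim.

The sphere is covered by $O(\rho^{-2})$ caps of radius $\rho$, and $q\ge k/(2k_0)$.
The number of remote validators is therefore $O(K\rho^{-2})=O(\delta^{-2}q^{-3})=O(\delta^{-2}k^{-3})$.

\emph{Case 2: $k>k_1$.}
Use the network of Case 1 for $k_1$.
A $k$-equilibrium is a $k_1$-equilibrium, so it has at most $C_0\delta^{-1/2}$ remote validators for an absolute constant $C_0$.
If $k\ge C_0\delta^{-1/2}$, then it has none, by Theorem~\ref{thm:hub}.
Otherwise, $C_0\delta^{-1/2}\le C_0^4\delta^{-2}k^{-3}$.

\emph{Case 3: $2\le k<k_0$.}
Let $\hat x$ be a nearest point to $x$ in a fixed maximal $(\delta/4)$-separated set, and put $\ell(x,y)=d(\hat x,\hat y)+\delta/2$.
This is a $\delta$-accurate network.
If two remote validators $i$ and $i'$ have $\hat v_i=\hat v_{i'}$, then $\{v_i\}$ is a cheap shadow of the pair.
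So a $k$-equilibrium has $O(\delta^{-2})=O(\delta^{-2}k^{-3})$ remote validators.

Taking $C>1$ sufficiently large completes the proof.
\end{proof}

\section{The Sphere: A Matching Protocol}\label{app:lower}

This section proves part 2 of Theorem~\ref{thm:sphere}.
Throughout, $\delta\le1/4$,
\[
    m=192k,\qquad\text{and}\qquad\theta=\frac{\pi}{8m}.
\]

\subsection{Proof Overview}

Each validator takes more than $m/2$ tests.
In each test, she lies inside a thin triangle of other validators and must relay nonces from two corners to the third.
We obtain the triangles from a random configuration (Lemma~\ref{lem:config}).
A machine elsewhere can pass a test only if it is nearly aligned with the triangle, so it passes few tests of any one validator (Lemma~\ref{lem:wedge}).
Summing over a coalition shows that it needs at least as many paid machines as it has members who can pass (Lemma~\ref{lem:count}).

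\subsection{The Configuration}

At each point $x$, fix (measurably) a reference direction from which to measure bearings.
The \emph{sector} of $x$ at bearing $\alpha$ consists of the points at distance in $(0,1/4]$ from $x$ whose bearing is within $\theta/2$ of $\alpha$.
For $t=0,\dots,m-1$, the $t$-th \emph{triple} of $x$ consists of its sectors at bearings
\[
    8\theta t,\qquad 8\theta t+\pi+2\theta,\qquad 8\theta t+\pi-2\theta.
\]
These $3m$ sectors are disjoint.
Each covers a fraction $c_0/m$ of the sphere, where $c_0=(1-\cos\frac14)/32$.

\begin{lemma}\label{lem:config}
There is an absolute constant $c_1>0$ such that whenever $\sigma>0$ and $m\sigma^2\le c_1$, there is a $\sigma$-separated set $V$ of $\Theta(\sigma^{-2})$ points, all at least $\sigma$ from $h$, with the following property.
For each $x\in V$, more than $m/2$ triples of $x$ have a point of $V$ in each of their three sectors.
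\end{lemma}

\begin{proof}
Draw $n_0=\lfloor c_0/(8\sigma^2)\rfloor$ independent uniform points.
By taking $c_1$ small, we may assume that $n_0/m$ exceeds any given absolute constant.
Delete each point that is within $\sigma$ of $h$ or of another sampled point.
A cap of radius $\sigma$ covers at most a fraction $\sigma^2/4$ of the sphere, so the expected number of deletions is at most $n_0^2\sigma^2/4\le c_0n_0/32$.
With probability at least $1/2$, there are at most $c_0n_0/16$ deletions.

Condition on one sampled point and fix $m/2$ of its sectors.
The number of other sampled points in their union is binomial with mean $(n_0-1)c_0/2\ge c_0n_0/4$.
By the Chernoff bound, this number exceeds $c_0n_0/8$ except with probability at most $e^{-c_0n_0/32}$.
There are at most $n_08^m$ choices of the point and the sectors, and $n_08^me^{-c_0n_0/32}<1/2$ when $n_0/m$ is large.

So for some sample, the deletions are few and every such union retains a point.
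Let $V$ be the set of points that remain.
Each of them has fewer than $m/2$ empty sectors, and $n_0/2\le|V|\le n_0$.
\end{proof}

We choose $\sigma$ below and place one validator at each point of $V$.
For each validator $i$ and each triple of $v_i$ whose sectors are all occupied, choose validators $j$, $z^+$, and $z^-$ from the three sectors, in the order listed above.
They form a \emph{test} of $i$, with \emph{witness} $j$ and \emph{challengers} $z^+$ and $z^-$.
Each validator has more than $m/2$ tests, and no other validator appears in two of them.

\subsection{Few Machines Pass Few Tests}

Say that a site $y$ \emph{can pass} a test $(j,z^+,z^-)$ of validator $i$ if
\begin{equation}\label{eq:pass}
    d(v_z,y)+d(y,v_j)\le d(v_z,v_i)+d(v_i,v_j)+2\delta\qquad\text{for both } z\in\{z^+,z^-\}.
\end{equation}
Let $g(y,i)$ be the number of tests of $i$ that $y$ can pass.

\begin{lemma}\label{lem:wedge}
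If $y\ne v_i$, then $g(y,i)\le 6+12\delta m^2/d(y,v_i)$.
\end{lemma}

\begin{proof}
Let $r=d(y,v_i)$, and fix a shortest path from $v_i$ to $y$, with initial bearing $\gamma$.
Consider a test that $y$ can pass.
Seen from $v_i$, its witness has some bearing $\alpha$, and its challengers $z^\pm$ have bearings $\alpha+\pi\pm\theta_\pm$ with $\theta_\pm\in[\theta,3\theta]$.
Put $\varphi=\gamma-\alpha$.

The right side of \eqref{eq:pass} is at most $1$.
So $v_i$ and $y$ both lie in the cap of radius $1$ about each of the three participants.
Such a cap is geodesically convex, and the distance from its center is convex along geodesics inside it.
A convex function lies above its tangent, so
\[
    d(y,v_j)\ge d(v_i,v_j)-r\cos\varphi,\qquad
    d(v_{z^\pm},y)\ge d(v_{z^\pm},v_i)+r\cos(\varphi\mp\theta_\pm).
\]
Together with \eqref{eq:pass}, this gives, for both signs,
\[
    \frac{2\delta}{r}\ge\cos(\varphi\mp\theta_\pm)-\cos\varphi
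    =\pm\sin\varphi\sin\theta_\pm-(1-\cos\theta_\pm)\cos\varphi.
\]
Choose the sign of $\sin\varphi$.
Since $\sin\theta_\pm\ge\theta/2$ and $1-\cos\theta_\pm\le9\theta^2/2$, we obtain
\[
    |\sin(\gamma-\alpha)|\le s:=9\theta+\frac{4\delta}{\theta r}.
\]
Modulo $\pi$, this confines $\alpha$ to an arc of length at most $\pi s$.
The bearings of the witnesses of $i$ are pairwise at least $7\theta$ apart modulo $\pi$.
Hence
\[
    g(y,i)\le1+\frac{\pi s}{7\theta}=1+\frac{9\pi}{7}+\frac{256}{7\pi}\cdot\frac{\delta m^2}{r}\le6+\frac{12\delta m^2}{r}.\qedhere
\]
\end{proof}

A cap of radius $r\ge\sigma/2$ holds $O(r^2/\sigma^2)$ points of a $\sigma$-separated set.
Among the points of such a set that are at least $\sigma/2$ from a site $y$, the $l$-th nearest is therefore at distance $\Omega(\sigma\sqrt l)$.
So there is an absolute constant $C_3$ such that every set $W$ of at most $k$ such points satisfies
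\begin{equation}\label{eq:sum}
    \sum_{x\in W}\frac{1}{d(y,x)}\le\frac{C_3\sqrt k}{\sigma}.
\end{equation}
We now fix
\[
    \sigma=768\,C_3\,\delta m\sqrt k=\Theta(\delta k^{3/2}),
    \qquad\text{so that}\qquad
    6k+\frac{24\,C_3\,\delta m^2\sqrt k}{\sigma}=\frac{m}{16}.
\]
Since $m\sigma^2=O(\delta^2k^4)$, Lemma~\ref{lem:config} applies whenever $k\le c\delta^{-1/2}$ for a sufficiently small $c$.
It yields $n=\Theta(\sigma^{-2})=\Theta(\delta^{-2}k^{-3})$ remote validators, pairwise at least $\sigma=\Omega(1/\sqrt n)$ apart.

Say that a set $Y$ of sites \emph{serves} validator $i$ if at least $m/4$ of her tests can be passed by some site in $Y$.

\begin{lemma}\label{lem:count}
If $|S|\le k$, then a finite set $Y$ serves at most $|Y\setminus\{h\}|$ members of $S$.
\end{lemma}

\begin{proof}
Let $S_1$ consist of the served members $l$ for whom some site $y_l\in Y$ has $d(y_l,v_l)<\sigma/2$.
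Fix one such site for each of them.
These sites are distinct, and none of them is $h$.
Let $F$ be the set of remaining sites of $Y$, and let $S_0$ be the set of remaining served members.
We may assume that $S_0$ is nonempty.

For $i\in S_0$ and $l\in S_1$, we have $d(y_l,v_i)\ge d(v_l,v_i)/2$.
Apply Lemma~\ref{lem:wedge}, and apply \eqref{eq:sum} at the site $v_i$.
This gives
\[
    \sum_{l\in S_1}g(y_l,i)\le 6k+\frac{24\,C_3\,\delta m^2\sqrt k}{\sigma}=\frac m{16}.
\]
Each $y\in F$ is at least $\sigma/2$ from the site of every member of $S_0$.
Applying \eqref{eq:sum} at $y$ gives, in the same way,
\[
    \sum_{i\in S_0}g(y,i)\le\frac m{16}.
\]
Since every member of $S_0$ is served,
\[
    \frac m4|S_0|\le\sum_{i\in S_0}\sum_{y\in Y}g(y,i)\le\frac m{16}|S_0|+\frac m{16}|F|.
\]
Thus $|F|\ge3|S_0|$, and $|Y\setminus\{h\}|\ge|S_1|+3|S_0|-1\ge|S_1|+|S_0|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sphere}, Part 2}

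\begin{proof}
Choose $b$ with $k(k+1)2^{-b}\le1/2$.
For each test $(j,z^+,z^-)$ of each validator $i$, the programs do the following.
\begin{enumerate}
    \item Each challenger $z$ sends a fresh nonce to $i$ at time $1-d(v_z,v_i)-\delta$.
    \item At time $1$, validator $i$ sends to $j$ a response listing the two nonces, if she has received them.
    \item The witness uses the deadline $1+d(v_i,v_j)+\delta$ and reports the response that she accepts, if any.
    The challengers report their nonces.
\end{enumerate}
The test \emph{succeeds} if the reported response lists the reported nonces.
The rule pays $2$ to each validator with at most $k$ failed tests, and $0$ to the others.
Neither the programs nor the rule depend on $\ell$.

Fix any $\delta$-accurate network.
Since $\ell\le d+\delta$, a test succeeds whenever its four participants follow the profile.
Any $k$ validators other than $i$ appear in at most $k$ tests of $i$.
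So a validator who follows the profile is paid $2$ even if $k$ others behave arbitrarily.
In particular, each coalition $S$ has payoff $2|S|-|S|=|S|$ in the profile.

Now let $|S|\le k$ and consider a deviation with set of sites $Y$.
Its rewards are at most $2|S|$, so it can be profitable only if it costs less than $|S|$.
We may therefore assume that $|Y|\le k$.

Let $i$ be a member whom $Y$ does not serve.
She has more than $m/2$ tests.
Fewer than $m/4$ of them can be passed by a site in $Y$, and at most $k$ have a member of $S$ as witness or challenger.
Since $m/4-k\ge k+1$, we can fix $k+1$ tests of neither kind.
In each of them, every $y\in Y$ violates \eqref{eq:pass} for some challenger $z$.
Since $\ell\ge d$, this implies that
\[
    \bigl(1-d(v_z,v_i)-\delta\bigr)+\ell(v_z,y)+\ell(y,v_j)>1+d(v_i,v_j)+\delta.
\]
By Lemma~\ref{lem:guess}, each of these tests succeeds with probability at most $k2^{-b}$.
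Validator $i$ is paid only if one of them succeeds, so her expected reward is at most $2k(k+1)2^{-b}\le1$.

If $Y$ serves $s$ members, then the coalition's payoff is at most
\[
    2s+(|S|-s)-|Y\setminus\{h\}|\le|S|
\]
by Lemma~\ref{lem:count}.
The deviation is not profitable, so the profile is a $k$-equilibrium.
\end{proof}

\end{document}
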